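# One Descent Inequality for $\ell_0$-Constrained Regression on $\alpha$-Mixing Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Yuan and Ding (2026) give finite-sample guarantees for iterative hard thresholding (IHT) and greedy pursuit on $\alpha$-mixing Gaussian time series. We give a short, self-contained proof of their main theorem from two lemmas. The first shows that one iteration of either algorithm contracts the excess loss over the true parameter, and a single argument covers both algorithms. The second is a concentration bound that controls both the design and the noise. The step size, sample-size condition, success probability and error bound are those of the original theorem, with explicit absolute constants. The proof also removes the theorem's accuracy floor $\epsilon_{\rm GP}$ and the explicit dependence of its error bound on the size of the coefficients.

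## 1. Introduction

IHT and greedy pursuit are standard methods for least squares under a sparsity constraint. Theorem 3.3 of Yuan and Ding (2026) states that both converge geometrically, up to statistical error, when the data come from a stationary $\alpha$-mixing Gaussian process.

**The existing proof.** Following Jain et al. (2014), that proof treats the two algorithms separately. For IHT it tracks the coordinates entering and leaving the support. For greedy pursuit it derives a recursion with an additive gradient term, which leads to an accuracy floor $\epsilon_{\rm GP}$. Both arguments pass through the best-subset estimator, and together they use five auxiliary lemmas. The probabilistic part imports four more lemmas, the Gaussian equivalence of $\alpha$- and $\rho$-mixing, and a separate deviation bound.

**Expanding and pruning.** We compare both algorithms with one operation: minimize a function over a slightly enlarged support, then prune. Let $d$ be the current distance to the true parameter. Expansion removes a fixed fraction of the excess loss, plus a multiple of $d^2$. Pruning gives back at most half of the gain, plus a multiple of $d^2$. The two $d^2$ terms cancel.

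**Our contributions.**

- **One proof for both algorithms.** Lemma 3.4 needs no bookkeeping of entering and leaving coordinates, no best-subset estimator, and no noise term.
- **One concentration bound.** Lemma A.1 gives curvature and noise control together. It needs neither $\rho$-mixing nor an extension from sparse to dense vectors.
- **The full theorem.** Theorem 3.3 contains the original statement and sharpens it. The only outside facts used are Sheppard's formula, the $\chi^2$ moment generating function, and the volume bound for nets.

**Paper organization.** Section 1.1 covers related work and notation, and Section 2 the model. Section 3 states the results, and Section 4 discusses them. Appendices A and B contain the complete proofs.

### 1.1. Related Work and Notations

**Hard thresholding.** The closest earlier work is Jain et al. (2014). We take from it the relaxed sparsity $s\gtrsim\kappa^2s^*$, the pruning inequality (their Lemma 1), and the passage from loss to estimation error (their Theorem 3). The last two are reproved below. They also state a convergence result for two-stage methods without an accuracy floor, so our contribution there is the common proof.

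For IHT alone, Liu and Barber (2020) give a short analysis with a sharp sparsity threshold, based on the relative concavity of hard thresholding. It concerns thresholded gradient steps and does not cover greedy pursuit. Shen and Li (2018) determine how much hard thresholding can expand distances, and apply this to IHT and CoSaMP under restricted isometry conditions. Neither operator bound is needed here: IHT adds only one line to our argument for greedy pursuit.

The view of IHT as minimizing a quadratic surrogate is from Blumensath and Davies (2008). Testing a surrogate on the segment towards the target is a standard device for proximal gradient methods (Nesterov, 2013).

**Concentration under dependence.** Basu and Michailidis (2015) and Wong et al. (2020) combine bounds for Gaussian quadratic forms with nets, and we follow that strategy. Our correlation bound is the elementary part of the mixing comparison of Kolmogorov and Rozanov (1960). The tail and net computations are standard (Laurent and Massart, 2000; Vershynin, 2018).

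**Notation.** We identify a matrix $\Theta$ with $\theta=\operatorname{vec}(\Theta)$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, while $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are the Frobenius and entrywise maximum norms. A vector is $r$-sparse if it has at most $r$ nonzero entries. We write $\mathbb R^I$ for the vectors supported in $I$, and $g_I$ for the projection of $g$ onto $\mathbb R^I$. The set $\operatorname{top}_r(g)$ indexes the $r$ largest entries of $g$ in magnitude, with ties broken arbitrarily, and $P_r(g)=g_{\operatorname{top}_r(g)}$.

## 2. Preliminaries

**Time series model and parameter of interest.** Let $(X_t,Y_t)_{t\in\mathbb Z}$ take values in $\mathbb R^p\times\mathbb R^q$. The observations at times $1,\dots,T$ form the rows of $X$ and $Y$. The target and the residuals are

$$\Theta^*=\arg\min_\Theta\mathbb E\|Y_t-\Theta^\top X_t\|^2,\qquad W_t=Y_t-\Theta^{*\top}X_t,\qquad W=Y-X\Theta^*.$$

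**Empirical least squares.** Given an integer $s\ge1$, the algorithms seek an $s$-sparse vector with a small value of

$$f(\theta)=\frac1{2T}\|Y-X\Theta\|_F^2.$$

**Assumptions.** The following collect Assumptions 2.1–2.5 of Yuan and Ding (2026), including their standing assumption of centering.

**Assumption 2.1** (Sparsity). The vector $\theta^*$ has $s^*$ nonzero entries.

**Assumption 2.2** (Stationary Gaussian data). The process is centered, stationary and Gaussian. The covariances of $X_t$ and $Y_t$ are $\Sigma_X\succ0$ and $\Sigma_Y$.

**Assumption 2.3** ($\alpha$-Mixing). For $\ell\ge0$, let $\alpha(\ell)$ be the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over events $A$ determined by times $\le0$ and $B$ determined by times $\ge\ell$. Then $\alpha(\ell)\to0$.

Let $\lambda$ and $\Lambda$ be the smallest and largest eigenvalues of $\Sigma_X$, and put

$$\kappa=\frac\Lambda\lambda,\qquad L=\log(2pq),\qquad S_\alpha(T)=\sum_{\ell=0}^T\alpha(\ell),\qquad D=4\pi S_\alpha(T).$$

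The parameter $\nu$ and the step size $\eta$ of the original theorem are

$$\nu=\frac1{108\pi S_\alpha(T)\kappa}=\frac1{27D\kappa},\qquad \eta=\frac{16}{3(8\Lambda+5\lambda)}.$$

Since $\alpha(0)=1/4$, we have $D\ge\pi$ and $\nu<1/27$.

## 3. $\ell_0$-Constrained Sparse Regression

Set $c=1/50$ and $\tilde c=10^{-6}$, and fix any $b>0$. The sample-size condition is

$$T\ge\max\left\{\frac{\log p}{c\min\{1,\nu^2\}}\max\{120,16s\},\ L\sqrt{\frac{b+1}{\tilde c}}\right\}.\tag{1}$$

We also write

$$\delta=\frac1{40\kappa},\qquad y=\sqrt{\frac{(b+1)L}{\tilde cT}},\qquad \tau=Dy\sqrt{\|\Sigma_X\|\,\|\Sigma_Y\|}.$$

### 3.1. RSC/RSS under $\alpha$-Mixing and Gaussianity

**Definition 3.1** (Restricted strong convexity and smoothness). Let $0<m\le M$. A differentiable function $f$ satisfies $(m,M)$-RSC/RSS of order $r$ if, whenever $v-u$ is $r$-sparse,

$$\frac m2\|v-u\|^2\le f(v)-f(u)-\langle\nabla f(u),v-u\rangle\le\frac M2\|v-u\|^2.$$

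**Proposition 3.2** (Curvature and noise). *Suppose Assumptions 2.2–2.3 and (1) hold. With probability at least $1-2e^{-cT\nu^2/2}-e^{-bL}$:*

*(i) $f$ satisfies $((1-\delta)\lambda,\,1/\eta)$-RSC/RSS of order $2s$;*

*(ii) $\|X^\top W/T\|_\infty\le\tau$ and $\|X^\top Y/T-\Sigma_X\Theta^*\|_\infty\le\tau$.*

The proof is in Appendix A.

### 3.2. Algorithms and Guarantees

Both algorithms start at $\theta^0=0$.

**Algorithm 1 (IHT, step size $\eta$).**

$$\theta^{k+1}=P_s\big(\theta^k-\eta\nabla f(\theta^k)\big).$$

**Algorithm 2 (Greedy pursuit, expansion level $S$).**

$$I^k=\operatorname{supp}\theta^k\cup\operatorname{top}_S(\nabla f(\theta^k)),\qquad \beta^k=\arg\min_{\mathbb R^{I^k}}f,\qquad \theta^{k+1}=\arg\min_{\mathbb R^{\operatorname{supp}P_s(\beta^k)}}f.$$

**Theorem 3.3** (Sample and iteration complexity). *Suppose Assumptions 2.1–2.3 and (1) hold. Run Algorithm 1 with $s\ge100\kappa^2s^*$, or Algorithm 2 with $S\ge s^*$ and $s\ge100\kappa^2S$. With probability at least $1-2e^{-cT\nu^2/2}-e^{-bL}$, for all $k\ge0$,*

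$$\|\theta^k-\theta^*\|\le\frac{3\tau\sqrt{s+s^*}}\lambda+\sqrt{\frac{2e^{-k/(14\kappa)}f(0)}\lambda}.\tag{2}$$

*In particular, for any numbers $\epsilon>\epsilon_{\rm GP}\ge0$, every iterate with $k\ge100\kappa\log\frac{f(0)}{\epsilon-\epsilon_{\rm GP}}$ satisfies*

$$\|\theta^k-\theta^*\|\le\frac{QS_\alpha(T)}\lambda\sqrt{\frac{(s+s^*)\log(2pq)}T}+\sqrt{\frac{2\epsilon}\lambda},\tag{3}$$

*where*

$$Q=16\pi\sqrt{\frac{b+1}{\tilde c}}\Big(\|\Sigma_X\|\big(1+\max_j\|\Theta^*_{:j}\|^2\big)+\|\Sigma_Y\|\Big).$$

The theorem of Yuan and Ding is (3) for one particular $\epsilon_{\rm GP}$, with $8e^{-bL}$ in place of $e^{-bL}$. It therefore follows, with their constants $C_1=C_2=100$. The proof, in Appendix B, rests on the following deterministic lemma.

**Lemma 3.4** (Descent). *Let $f$ be any function satisfying $(m,M)$-RSC/RSS of order $2s$, and let $\theta^*$ be any $S$-sparse vector, where $s\ge16(M/m)^2S$. Then Algorithm 1 with step size $1/M$ and Algorithm 2 with expansion level $S$ both satisfy*

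$$f(\theta^{k+1})-f(\theta^*)\le\Big(1-\frac m{4M}\Big)\big(f(\theta^k)-f(\theta^*)\big).$$

*Remark 3.5* (Error rate). Suppose the mixing coefficients are summable, and $b$, $\kappa$ and $\|\Sigma_Y\|/\lambda$ are bounded. Then the first term of (2) is $O(\sqrt{s\log(2pq)/T})$.

## 4. Discussion

The main simplification is in the cost of pruning, which is proportional to $\|\beta-\theta^*\|^2$ for the expanded minimizer $\beta$. Bounding this distance by strong convexity at the comparison point brings in the gradient there, and that is how $\epsilon_{\rm GP}$ arises. We instead split the distance at the current iterate $\theta$. The part $\|\beta-\theta\|^2$ is paid for by the decrease already achieved, since the restricted gradient vanishes at $\beta$. The part $\|\theta-\theta^*\|^2$ is paid for by the slack in RSC.

This argument applies equally to the loss and to its quadratic surrogate, which is why it covers both algorithms. The noise enters only once, when the final loss bound is converted into a distance. We have not optimized the constants.

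## A. Proofs for Section 3.1

Let $\mathcal H\subset L^2$ be the span of the coordinates of $(X_0,Y_0)$. For $u\in\mathcal H$, let $u_t$ be the same linear combination at time $t$, and put $\widehat{\mathbb E}[uv]=\frac1T\sum_{t=1}^Tu_tv_t$.

**Lemma A.1.** *Let $V\subseteq\mathcal H$ be a subspace of dimension at most $n$, where $n\ge1$, and let $a>0$. Outside an event of probability at most $2\cdot81^{n-1}\exp\big(-\frac{T\min\{a,a^2\}}{32D}\big)$,*

$$\big|\widehat{\mathbb E}[uv]-\mathbb E[uv]\big|\le a\|u\|_{L^2}\|v\|_{L^2}\qquad\text{for all }u,v\in V.$$

*Proof of Proposition 3.2.* (i) Apply Lemma A.1 with $a=\delta$ to the span of each set of $n=\min\{2s,p\}$ coordinates of $X_0$. We have

$$\binom pn81^{n-1}\le p^{16s}\le e^{cT\nu^2},\qquad \frac{\delta^2}{32D}=\frac{729D}{51200}\nu^2\ge2c\nu^2.$$

The first inequality is trivial for $p=1$, and follows from $81\le p^7$ otherwise. The total failure probability is thus at most $2e^{-cT\nu^2}$. Outside this event, summing over columns shows that every $2s$-sparse $\Delta\in\mathbb R^{p\times q}$ satisfies

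$$(1-\delta)\lambda\|\Delta\|_F^2\le\frac1T\|X\Delta\|_F^2\le(1+\delta)\Lambda\|\Delta\|_F^2.$$

The middle term is twice the first-order Taylor remainder of $f$, and $(1+\delta)\Lambda\le1/\eta$. This gives (i).

(ii) The normal equations give $\mathbb E[X_0W_0^\top]=0$, $\mathbb E[X_0Y_0^\top]=\Sigma_X\Theta^*$, and $\mathbb EW_{0,j}^2\le\mathbb EY_{0,j}^2\le\|\Sigma_Y\|$. Hence (ii) follows from Lemma A.1 with $a=Dy$, applied to the $pq$ spaces $\operatorname{span}(X_{0,i},Y_{0,j},W_{0,j})$.

Put $N=T\min\{1,y^2\}$. Then $N\ge1000L$ by (1) and the definition of $y$. Since $D\ge1$ and $81^2\le2^{13}\le e^{13L}$, the failure probability is at most

$$2pq\cdot81^2e^{-N/32}\le e^{14L-N/32}\le e^{-N/60}\le e^{-cT\nu^2}+e^{-bL}.$$

Add the two failure probabilities and use $\min\{1,3x^2\}\le2x$ with $x=e^{-cT\nu^2/2}$. $\square$

*Proof of Lemma A.1.* Let $B(u,v)=\widehat{\mathbb E}[uv]-\mathbb E[uv]$. Fix a unit vector $u\in V$, and let $R$ be the covariance matrix of $(u_1,\dots,u_T)$. Sheppard's formula for a pair of standard jointly Gaussian variables reads

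$$\mathbb P(u_t>0,\,u_{t'}>0)-\frac14=\frac{\arcsin R_{tt'}}{2\pi}.$$

It gives $|R_{tt'}|\le2\pi\alpha(|t-t'|)$, so each absolute row sum of $R$ is at most $D$. The eigenvalues $\mu_i$ of $R$ therefore lie in $[0,D]$. They sum to $T$, so $\sum_i\mu_i^2\le DT$.

Now $TB(u,u)$ has the law of $\sum_i\mu_i(z_i^2-1)$ with independent standard normal $z_i$, and

$$\log\mathbb Ee^{x(z_i^2-1)}=-x-\tfrac12\log(1-2x)\le2x^2\qquad(|x|\le1/4).$$

Chernoff's bound with $x=\min\{a,1\}/(8D)$ yields

$$\mathbb P\big(|B(u,u)|>a/2\big)\le2e^{-xTa/2+2x^2DT}\le2e^{-xTa/4}=2\exp\Big(-\frac{T\min\{a,a^2\}}{32D}\Big).$$

This settles $n=1$. For $n\ge2$, the unit sphere of $V$ has a $\frac14$-net of size at most $9^n\le81^{n-1}$ (Vershynin, 2018, Corollary 4.2.13). Since $B$ is symmetric, $\|B\|\le\max_{u\in\text{net}}|B(u,u)|+\frac12\|B\|$. A union bound over the net finishes the proof. $\square$

## B. Proofs for Section 3.2

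*Proof of Theorem 3.3.* Work on the event of Proposition 3.2, with $m=(1-\delta)\lambda$ and $M=1/\eta$. Then $M/m\le\frac{39}{16}\cdot\frac{40}{39}\kappa=\frac52\kappa$. So Lemma 3.4 applies, with $S=s^*$ in the case of IHT. Its contraction factor is at most $1-4\delta\le(1-\delta)^4$. As $f\ge0$,

$$f(\theta^k)-f(\theta^*)\le(1-\delta)^{4k}f(0).\tag{4}$$

Let $d_k=\|\theta^k-\theta^*\|$. The vector $\theta^k-\theta^*$ is $(s+s^*)$-sparse, and $\nabla f(\theta^*)=-X^\top W/T$. Hence RSC and (ii) give

$$f(\theta^k)-f(\theta^*)\ge\frac{m_k}2d_k^2-\tau\sqrt{s+s^*}\,d_k\tag{5}$$

with $m_k=m$. For $k=0$ we may instead take $m_0=\lambda$, because (ii) gives

$$f(0)-f(\theta^*)=\frac12\Big\langle\Theta^*,\frac{X^\top(Y+W)}T\Big\rangle\ge\frac\lambda2\|\theta^*\|^2-\tau\|\theta^*\|_1.$$

Thus $m_k\ge\lambda\max\{\frac23,(1-\delta)^k\}$ for every $k\ge0$. Solving the quadratic inequality given by (4) and (5),

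$$d_k\le\frac{2\tau\sqrt{s+s^*}}{m_k}+\sqrt{\frac{2(1-\delta)^{4k}f(0)}{m_k}}\le\frac{3\tau\sqrt{s+s^*}}\lambda+\sqrt{\frac{2e^{-3\delta k}f(0)}\lambda}.$$

This proves (2), since $3\delta\ge1/(14\kappa)$.

For (3), the condition on $k$ implies $e^{-k/(14\kappa)}f(0)\le\epsilon$, and

$$QS_\alpha(T)\sqrt{L/T}\ge4Dy\big(\|\Sigma_X\|+\|\Sigma_Y\|\big)\ge8\tau.\qquad\square$$

*Proof of Lemma 3.4.* Write $\theta=\theta^k$, $\theta^+=\theta^{k+1}$, $g=\nabla f(\theta)$ and $d=\|\theta-\theta^*\|$. Let $\gamma=m/(2M)$, so that $S/s\le\gamma^2/4$. Define

$$\varphi(u)=f(\theta)+\langle g,u-\theta\rangle+\frac M2\|u-\theta\|^2,\qquad J=\operatorname{supp}\theta\cup\operatorname{supp}\theta^*.$$

*Step 1: A common form.* Let $(h,I)=(\varphi,J)$ for IHT and $(h,I)=(f,I^k)$ for greedy pursuit. In both cases $\theta\in\mathbb R^I$, $h(\theta)=f(\theta)$, and $|I|\le s+S\le2s$. Let $\beta$ minimize $h$ on $\mathbb R^I$. We claim that

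$$f(\theta^+)\le h(P_s\beta)\qquad\text{and}\qquad h(\beta)\le\min_{\mathbb R^J}\varphi.\tag{6}$$

- **(IHT)** The point $\theta^+$ minimizes $\varphi$ among $s$-sparse vectors, so RSS gives $f(\theta^+)\le\varphi(\theta^+)\le\varphi(P_s\beta)$. The second claim holds by definition.
- **(Greedy pursuit)** The first claim holds by definition. The gradient $g$ vanishes on $\operatorname{supp}\theta$, since $\theta$ is zero or minimizes $f$ on a coordinate subspace. So $g_J$ is $S$-sparse, and $\|g_J\|\le\|g_I\|$. By RSS,
$$f(\beta)\le f(\theta-g_I/M)\le f(\theta)-\frac{\|g_I\|^2}{2M}\le f(\theta)-\frac{\|g_J\|^2}{2M}=\min_{\mathbb R^J}\varphi.$$

*Step 2: The gain from expanding.* Evaluate $\varphi$ at $\theta+\gamma(\theta^*-\theta)\in\mathbb R^J$. RSC gives $\langle g,\theta^*-\theta\rangle\le f(\theta^*)-f(\theta)-M\gamma d^2$. By (6),

$$h(\beta)\le f(\theta)-\gamma\big(f(\theta)-f(\theta^*)\big)-\frac{M\gamma^2}2d^2.\tag{7}$$

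*Step 3: The cost of pruning.* List the squared entries of $\beta$ on $I$ in decreasing order, padded with zeros to length $s+S$. The last $S$ terms sum to $\|\beta-P_s\beta\|^2$. The last $s$ terms sum to at most $\|\beta-\theta^*\|^2$, because $\theta^*$ is $S$-sparse. Comparing averages,

$$\|\beta-P_s\beta\|^2\le\frac Ss\|\beta-\theta^*\|^2\le\frac{\gamma^2}2\big(\|\beta-\theta\|^2+d^2\big).$$

Since $\nabla h(\beta)$ vanishes on $I$, every $u\in\mathbb R^I$ satisfies

$$\frac m2\|u-\beta\|^2\le h(u)-h(\beta)\le\frac M2\|u-\beta\|^2.$$

Use the upper bound at $u=P_s\beta$ and the lower bound at $u=\theta$. With (6) and $M\gamma^2\le m$, this gives

$$f(\theta^+)\le h(\beta)+\frac{M\gamma^2}4\big(\|\beta-\theta\|^2+d^2\big)\le\frac{f(\theta)+h(\beta)}2+\frac{M\gamma^2}4d^2.$$

Substitute (7). The $d^2$ terms cancel, leaving

$$f(\theta^+)\le f(\theta)-\frac\gamma2\big(f(\theta)-f(\theta^*)\big),$$

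which is the claim, as $\gamma/2=m/(4M)$. $\square$
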